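# Minimax Rates for Timely Risk Evaluation under Reporting Delays, with and without Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

When events are reported late and follow-up is short, few reports can mean either low risk or slow reporting. We determine, up to constants, how accurately the risk can be learned, and how much is gained by borrowing the baseline hazard or the delay distribution from a source domain. The results are nonasymptotic. They cover the Cox model and other transformation models, with an unspecified baseline, nonparametric covariate effects, and delays that depend on the covariates without any smoothness. In a Cox model with finitely many groups and in-window risk $\varepsilon$, the required cohort size scales as $\varepsilon^{-1}$ if the delay is transferred, $\varepsilon^{-3}$ if only the baseline is transferred, and $\varepsilon^{-5}$ without transfer. A single formula gives the minimax error when the transferred components are misspecified. One can adapt to either misspecification, but in general not to both.

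## 1 Introduction

The proportional hazards model (Cox, 1972) describes an event time through a common baseline and a factor that depends on the covariates. An insurer pricing a new portfolio, or a clinician monitoring a new cohort, needs more than ratios of these factors. They need the absolute risk, and they need it soon after enrollment.

Reporting delays obstruct this task. An event enters the data only if its report arrives before the assessment date, so the data reveal the product of the event distribution and the delay distribution. Doubling one and halving the other on the observation window changes nothing. This ambiguity is familiar from right-truncated data (Lagakos et al., 1988; Kalbfleisch and Lawless, 1989).

Shikuri and Fujisawa (2025) studied the problem for a known cohort. For parametric hazards, they proved consistency on the assumption that the product identifies the parameters. They then proposed transferring the baseline and the delay distribution from a source domain with long follow-up. Their consistency results concern a fixed window and exactly shared components, and they leave misspecified transfer for future work. It remains to determine how short a window suffices, which component is worth transferring, and how accurate it must be.

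In this study, we answer these questions with matching upper and lower bounds. Let $\varepsilon$ be the order of the risk within the window, and $N$ the order of the number of reports. Let $r(m)$ be the ordinary regression rate for the class of covariate effects with $m$ observations. Suppose that the transferred baseline and delay have relative errors at most $\omega_1$ and $\omega_2$. In the Cox model, the minimax relative error of the risk is of order

$$\min\Bigl\{1,\quad r(N)+\omega_2,\quad r(N\varepsilon^2)+\frac{\omega_1}{\varepsilon},\quad r(N\varepsilon^2)+\frac{1}{\varepsilon^2\sqrt N}\Bigr\}.$$

The table lists the cases of exact or no transfer, together with a second result for delays that are free of the covariates. Each entry is capped at one.

| Delay distribution | Baseline transferred | Baseline unknown |
|---|---|---|
| Transferred | $r(N)$ | $r(N)$ |
| Unknown, covariate-free | $r(N)+(N\varepsilon^2)^{-1/2}$ | $r(N)+(N\varepsilon^2)^{-1/2}$ |
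| Unknown | $r(N\varepsilon^2)$ | $r(N\varepsilon^2)+(N\varepsilon^4)^{-1/2}$ |

For a fixed window, the usual rate is thus attainable without any source domain. As the window shrinks, the cost of doing without one grows polynomially. We also show that knowing only that one of the two components is exact, without knowing which, is no better in rate than having no source. Appendix B discusses related work, and Appendix D contains the proofs.

## 2 Survival Analysis with Reporting Delays

This section fixes the observation scheme, which is that of Shikuri and Fujisawa (2025), and the model for the event time.

Given covariates $X\in\mathcal X$, the event time $T_1$, the delay $T_2$ and the censoring time $C$ are independent and take values in $[0,\infty]$. Let $\tau$ be the administrative censoring time. For each of $n$ independent individuals we observe

$$X,\qquad \bar Y=\min\{T_1+T_2,C,\tau\},\qquad \bar V=\mathbb I(T_1+T_2\le\min\{C,\tau\}),$$

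and we observe $T_1$ when $\bar V=1$. Let $F_1(\cdot\mid x)$ and $F_2(\cdot\mid x)$ be the distribution functions of $T_1$ and $T_2$, and let $S_c(t\mid x)=\Pr(C\ge t\mid X=x)$.

Fix $t_0\in(0,\tau)$ and a scale $\varepsilon\in(0,1]$. The event time follows the transformation model

$$F_1(t\mid x)=\Psi\bigl(\varepsilon\,\phi(x)H(t)\bigr),\qquad 0\le t\le\tau.$$

The baseline $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(t_0)=1$. We call $\phi$ the *risk profile*. It includes the overall level of the risk.

**Assumption 1.** The known link $\Psi:[0,\infty)\to[0,1)$ is infinitely differentiable, with $\Psi(0)=0$, $\Psi'(0)=1$, $\Psi'>0$ and $\Psi''<0$. For some integer $k\ge2$,

$$\rho(z):=z/\Psi(z)=1+a_1z+a_kz^k+O(z^{k+1})\quad\text{as }z\to0,\qquad a_k\ne0. \tag{1}$$

Concavity gives $\rho'>0$, and in particular $a_1>0$. The Cox model has $\Psi(z)=1-e^{-z}$ and $\rho(z)=1+z/2+z^2/12+\cdots$, so $k=2$.

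Throughout, $c$ and $L$ are positive constants that may change from line to line. They depend only on $\Psi$ and on the constants $K,K_c$ introduced below, as do the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$. We write $\|\cdot\|_\mu$ and $\mathrm{sd}_\mu$ for the $L^2(\mu)$ norm and the standard deviation. For a quantity that depends on a profile, $\Delta$ denotes its value at $\phi_1$ minus its value at $\phi_0$.

## 3 Risk Evaluation in a Short Window

This section states the estimation problem and the two tools used to solve it.

### 3.1 Problem Setting

Fix $K\ge2$ and a scale $\kappa\in(0,1]$ for the probability of a timely report. Call $(H,F_2)$ *$K$-regular* if

$$H(\tau)\le K,\qquad \kappa/K\le F_2(\tau-t_0\mid x)\le F_2(\tau\mid x)\le K\kappa\quad\text{for all }x.$$

**Assumption 2.** The pair $(H,F_2)$ is $2K$-regular. The law $P_X$ has a density in $[1/K,K]$ with respect to a known probability measure $\nu$. The profile belongs to a known class $\Phi$, whose members take values in $[1/K,K]$ and satisfy $\mathrm{sd}_\nu(\phi)\ge1/K$.

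We omit the subscript $\nu$ from now on. The last condition says that the covariates affect the risk. No continuity of $F_2$ in $t$ or $x$ is required, and some events may never be reported.

**Assumption 3.** The function $S_c$ belongs to a given nonempty class on which $S_c(\tau\mid x)\ge1/K$. There is an estimator $\hat S_c$, computed from $\lfloor n/2\rfloor$ individuals, such that $\|\sup_{t\le\tau}|\hat S_c-S_c|(t\mid\cdot)\|\le K_cn^{-1/2}$ with probability at least $0.99$ under every model considered.

The required estimator exists when $S_c$ is known. It also exists when $C$ is independent of $X$ with an unknown law; see Appendix C.2.

The expected number of reports is of order

$$N:=n\varepsilon\kappa.$$

For a set $\mathcal M$ of models, the minimax error is

$$\mathfrak R(\mathcal M):=\inf\Bigl\{\delta\ge0:\ \text{some estimator has }\sup_{\mathcal M}\Pr(\|\hat\phi-\phi\|>\delta)\le0.1\Bigr\}.$$

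Estimators may be randomized and may use the scales $\varepsilon,\kappa$. On $\Phi$, this loss is equivalent to the root-mean-square relative error of the risk $F_1(t_0\mid\cdot)$.

The size of $\Phi$ is measured by its local entropy. Let $D(\delta)$ be the supremum of $\log|S|$ over all $\eta\ge\delta$, all $\psi\in\Phi$, and all finite sets $S\subset\Phi$ whose points are within $\eta$ of $\psi$ and more than $\eta/2$ apart. Define

$$r(m):=\inf\{\delta>0:\ 1+D(\delta)\le m\delta^2\}.$$

Then $r(m)\ge m^{-1/2}$. Since $D$ is nonincreasing, $D(\delta)\le m\,r(m)^2$ for every $\delta>r(m)$.

### 3.2 Estimator Formulation

We keep only reports with $T_1\le t_0$ and $T_2\le\tau-t_0$, and thin them to undo random censoring. Appendix C.2 shows that this gives, up to a small error in total variation, the following *reduced experiment*. Each individual supplies $X$ and an indicator $I$, where

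$$\Pr(I=1\mid X=x)=\pi(x):=K^{-1}q(x)\Psi(\varepsilon\phi(x)),\qquad q(x):=F_2(\tau-t_0\mid x).$$

An individual with $I=1$ is called a *record* and also supplies $T_1$. For a record with covariates $x$, the variable $H(T_1)$ has distribution function

$$G_\phi(x,u):=\frac{\Psi(\varepsilon\phi(x)u)}{\Psi(\varepsilon\phi(x))},\qquad0\le u\le1.$$

The delay does not appear in $G_\phi$. Passing to ranks removes the baseline as well. For a probability measure $\mu$ on $\mathcal X$, define

$$\bar G_\phi(u):=\int G_\phi(x,u)\,d\mu(x),\qquad Q_\phi(x,v):=G_\phi\bigl(x,\bar G_\phi^{-1}(v)\bigr).$$

Let $(A_{jl})$ solve $\sum_{l=1}^{k+1}A_{jl}l^i=\mathbb I(i=j)$ for $1\le i,j\le k+1$. For $0<h\le1/(k+2)$, define $B_\phi(x)\in\mathbb R^{k+1}$ by the scaled finite differences

$$B_{\phi,j}(x):=\varepsilon^{1-j}h^{-j}\sum_{l=1}^{k+1}A_{jl}\,Q_\phi(x,lh). \tag{2}$$

**Lemma 1.** Under Assumption 1, let $\phi_0,\phi_1$ take values in $[1/K,K]$. The following hold with constants independent of $\mu$, $\varepsilon$ and $h$.

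(a) $c\,\mathrm{sd}_\mu(\Delta\log\rho(\varepsilon\phi))-Lh\varepsilon\|\Delta\phi\|_\mu\le h^{-1}\|\Delta Q_\phi(\cdot,h)\|_\mu\le L\varepsilon\|\Delta\phi\|_\mu$.

(b) $\|\Delta B_\phi\|_\mu\le L\|\Delta\phi\|_\mu$. If $\mathrm{sd}_\mu(\phi_0)\ge\sigma>0$, then $\|\Delta B_\phi\|_\mu\ge(c_\sigma-Lh)\|\Delta\phi\|_\mu$, where $c_\sigma>0$ also depends on $\sigma$.

By part (a), the ranks carry a signal of size $\varepsilon$ about all of $\phi$ except one direction, its level. By part (b), they carry a signal of size $\varepsilon^k$ about the level too.

The next lemma ensures that the weaker signal is not charged for the entropy of $\Phi$. Fix a constant $c_1\in(0,1)$, and consider a test between $\phi_0,\phi_1\in\Phi$ with $\eta:=\|\Delta\phi\|>0$. We say that it has *information factor* $\gamma$ if, from any number $n'$ of individuals in the reduced experiment, it selects $\phi_j$ with probability at least

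$$1-L\exp(-cn'\varepsilon\kappa\gamma\eta^2)\qquad\text{whenever }\|\phi-\phi_j\|\le c_1\eta.$$

**Lemma 2.** Under Assumptions 1–3, let two families of tests be given, and let $\gamma_1,\gamma_2\in(0,1]$. Suppose that the following hold under the true model for all pairs with $\eta\ge\omega$. The first test has factor $\gamma_1$ if $|\int\Delta\phi\,d\nu|\le c_1\eta$, and the second has factor $\gamma_2$. Then an estimator that does not use $\omega$ satisfies, with probability at least $0.97$,

$$\|\hat\phi-\phi\|\lesssim r(N\gamma_1)+(N\gamma_2)^{-1/2}+\omega.$$

## 4 Transfer Learning with Inexact Source Components

This section determines the minimax error as a function of what is transferred and how accurate it is.

### 4.1 Transfer Setting

The source domain supplies a $K$-regular pair $(H^0,F_2^0)$, which we treat as fixed. For $\omega_1,\omega_2\in[0,\infty]$, let $\mathcal M(\omega_1,\omega_2)$ consist of the models that satisfy Assumptions 2 and 3 and

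$$\sup_{t\le\tau}|H-H^0|(t)\le\omega_1,\qquad \Bigl\|\sup_{t\le\tau}|F_2-F_2^0|(t\mid\cdot)\Bigr\|\le\kappa\,\omega_2.$$

The tolerances cover both domain shift and estimation error in the source. The value $0$ means exact transfer, and $\infty$ means no transfer. The next assumption is used only for lower bounds.

**Assumption 4.** The class $\Phi$ is convex. For some $\phi_*$, it contains $a\phi_*+b$ whenever $|a-1|\le1/K$ and $|b|\le1/K$. Moreover, $F_2^0(\tau\mid x)\le1-1/K$ for all $x$.

**Theorem 1.** Under Assumptions 1–4, for all $n,\varepsilon,\kappa,\omega_1,\omega_2$,

$$\mathfrak R\bigl(\mathcal M(\omega_1,\omega_2)\bigr)\asymp\min\Bigl\{1,\ \ r(N)+\omega_2,\ \ r(N\varepsilon^2)+\frac{\omega_1}{\varepsilon},\ \ r(N\varepsilon^2)+\frac1{\varepsilon^k\sqrt N}\Bigr\}. \tag{3}$$

The upper bound holds without Assumption 4.

An error in the transferred delay passes to the risk at the same order, whereas an error in the transferred baseline is amplified by $1/\varepsilon$. The lower bound holds around every admissible source pair. Its proof only rescales $F_2^0$ and composes $H^0$ with a fractional linear map, so the slow rates are not caused by roughness in time.

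Since $k\ge2$, no link in Assumption 1 has a better rate than the Cox model. The proportional odds link has $\rho(z)=1+z$, and for it the same proof gives (3) with the last term deleted.

### 4.2 Structured Delays and Covariate Effects

Structural knowledge can partly replace transfer. Suppose that $F_2^0$ does not depend on $x$. Let $\mathcal M_\circ(\omega_1,\omega_2)$ consist of the models in $\mathcal M(\omega_1,\omega_2)$ whose delay distribution does not depend on $x$.

**Theorem 2.** Under Assumptions 1–4, for every $\omega_1$,

$$\mathfrak R\bigl(\mathcal M_\circ(\omega_1,\omega_2)\bigr)\asymp\min\Bigl\{1,\ \ r(N)+\omega_2,\ \ r(N)+\frac1{\varepsilon\sqrt N}\Bigr\}.$$

The upper bound holds without Assumption 4.

In this case, transferring the baseline does not improve the rate for the in-window risk. The same is true when the covariate effect is log-linear in continuous covariates, even if the delay depends on them.

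**Proposition 1.** Under Assumptions 1–3, let $\mathcal X\subset\mathbb R^d$ be bounded, and let the support of $\nu$ have nonempty interior. Let $\Phi=\{e^{\beta_0+\beta^\top x}:(\beta_0,\beta)\in\Theta\}$, where $\Theta$ is a closed ball of positive radius on which $\beta\ne0$. Then, for every $\omega_1$,

$$\mathfrak R\bigl(\mathcal M(\omega_1,\infty)\bigr)\asymp\min\{1,(N\varepsilon^2)^{-1/2}\},$$

with constants that also depend on $\nu$ and $\Theta$.

### 4.3 Transfer of Unknown Accuracy

The tolerances are rarely known in practice.

**Theorem 3.** Under Assumptions 1–4, the following hold.

(a) For each $\omega_1$, one estimator attains (3) simultaneously for all $\omega_2$. The same is true with $\omega_1$ and $\omega_2$ exchanged.

(b) $\mathfrak R\bigl(\mathcal M(0,\infty)\cup\mathcal M(\infty,0)\bigr)\asymp\mathfrak R\bigl(\mathcal M(\infty,\infty)\bigr)$.

(c) There are models in $\mathcal M(0,0)$ and $\mathcal M(\infty,\infty)$ whose sample laws are within total variation distance $0.1$, and whose profiles differ everywhere by at least $c\min\{1,(N\varepsilon^{2k})^{-1/2}\}$.

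Part (a) gives safe transfer. The estimator gains fully from an accurate source and is never worse in rate than ignoring it. Part (b) rules out any doubly robust gain in rate. By part (c), detecting a harmful transfer from the target data can require as many reports as learning the level without transfer.

## 5 Examples

Consider the Cox model with event and delay hazards between two positive constants on $[0,1]$. For $\tau\le1$, take $t_0=\tau/2$ and $\varepsilon=\kappa=\tau$. Regularity holds with $K$ independent of $\tau$, and $N=n\tau^2$.

**Finitely Many Groups.** Let $\mathcal X$ be a fixed finite set. Let each $\phi(x)$ range over a nondegenerate compact interval in $(0,\infty)$, with two of the intervals disjoint. Then $r(m)\asymp m^{-1/2}$, and (3) becomes

$$\min\Bigl\{1,\ \ \frac1{\tau\sqrt n}+\omega_2,\ \ \frac1{\tau^2\sqrt n}+\frac{\omega_1}\tau,\ \ \frac1{\tau^3\sqrt n}\Bigr\}.$$

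With an exactly transferred delay, the risk can be learned if and only if $\tau\gg n^{-1/2}$. With only an exactly transferred baseline, the threshold is $n^{-1/4}$. Without transfer, it is $n^{-1/6}$.

**Smooth Covariate Effects.** Let $\nu$ be uniform on $[0,1]^d$, and let $\Phi$ be a small $\alpha$-Hölder ball around a smooth, positive, nonconstant function. Then $r(m)\asymp m^{-\alpha/(2\alpha+d)}$ for $m\ge1$ (Yang and Barron, 1999). The error without transfer is of order

$$\min\bigl\{1,\ (n\tau^4)^{-\alpha/(2\alpha+d)}+(n\tau^6)^{-1/2}\bigr\}.$$

## 6 Conclusion

This study determined the minimax error of timely risk evaluation under reporting delays, with exact, inexact or no transfer. Transfer is unnecessary for consistency within a fixed window, but it shortens the required window by a power of the cohort size.

The estimators search over finite nets and are not designed for fast computation, and the constants are not optimized. The routes that do not transfer the delay depend on a correct link. Extrapolation beyond $\tau$ still requires outside information on the baseline.

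## References

- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.
- Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 735–763.
- Buchardt, K., Furrer, C. and Sandqvist, O. (2025). Estimation for multistate models subject to reporting delays and incomplete event adjudication with application to disability insurance. *Ann. Appl. Stat.* 19, 2782–2802.
- Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.
- Finkelstein, D. M., Moore, D. F. and Schoenfeld, D. A. (1993). A proportional hazards model for truncated AIDS data. *Biometrics* 49, 731–740.
- Gaikwad, M. (2026). Delay complexity dimension: learning with delayed and censored labels. arXiv:2610.18935.
- Kalbfleisch, J. D. and Lawless, J. F. (1989). Inference based on retrospective ascertainment: an analysis of the data on transfusion-related AIDS. *J. Amer. Statist. Assoc.* 84, 360–372.
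- Lagakos, S. W., Barraj, L. M. and De Gruttola, V. (1988). Nonparametric analysis of truncated survival data, with application to AIDS. *Biometrika* 75, 515–523.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.
- Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.
- Li, C.-S., Taylor, J. M. G. and Sy, J. P. (2001). Identifiability of cure models. *Statist. Probab. Lett.* 54, 389–395.
- Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69, 1244–1260.
- Prentice, R. L. and Breslow, N. E. (1978). Retrospective studies and failure time models. *Biometrika* 65, 153–158.
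- Seaman, S. R., Presanis, A. and Jackson, C. (2022). Estimating a time-to-event distribution from right-truncated data in an epidemic: a review of methods. *Stat. Methods Med. Res.* 31, 1641–1655.
- Shikuri, Y. and Fujisawa, H. (2025). Learning survival models with right-censored reporting delays. arXiv:2510.04421.
- Vakulenko-Lagun, B., Mandel, M. and Betensky, R. A. (2020). Inverse probability weighting methods for Cox regression with right-truncated data. *Biometrics* 76, 484–495.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
- Zilberstein, I., Anagnostides, I., Kilic, A. and Sandholm, T. (2026). Efficient learning of survival analysis models under outcome-dependent truncation and censoring. arXiv:2610.12538.

## A Notations

| Notation | Description |
|---|---|
| $\varepsilon,\ \kappa$ | scales of the risk and of the probability of a timely report |
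| $N$ | $n\varepsilon\kappa$, the order of the number of reports |
| $\rho,\ k$ | $z/\Psi(z)$ and the order of its first nonlinear term |
| $\omega_1,\ \omega_2$ | tolerances for the transferred baseline and delay |
| $D,\ r$ | local entropy and regression rate of $\Phi$ |
| $G_\phi,\ Q_\phi$ | conditional distribution functions of $H(T_1)$ and $\bar G_\phi(H(T_1))$ for a record |
| $\eta$ | distance between the two profiles in a test |

## B Related Work

### B.1 Reporting Delays and Truncation

Buchardt et al. (2025) treat reporting delays in parametric multistate models. Finkelstein et al. (1993) fit the Cox model to right-truncated data by full likelihood. It is known in that literature that a covariate effect can restore formal identifiability while leaving the fit unstable; see Seaman et al. (2022). The product $q(x)F_1(t\mid x)$ also has the form of a mixture cure model, whose identifiability is studied by Li et al. (2001). We claim no novelty for identifiability as such. The contribution is the exact order of the error.

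Vakulenko-Lagun et al. (2020) obtain consistent Cox coefficients under right truncation through a positivity assumption, which a short window violates. Zilberstein et al. (2026) prove convergence of stochastic gradient descent for truncated log-linear Cox models with a known baseline, and exhibit optimization obstacles when the baseline is unknown. Gaikwad (2026) studies the sample complexity of classification with delayed labels.

### B.2 Transfer and Minimax Theory

Meng and Li (2026) bound the length of honest intervals when sources estimate the target parameter itself with bounded bias. Here the source supplies nuisance functions, and the information about the target degenerates at several different speeds.

Estimation by pairwise tests and local entropy is due to Le Cam (1973) and Birgé (1983). The repeated localization in Lemma 2 is close to that of Neykov (2023). Test 5 below is a matched case-control comparison (Prentice and Breslow, 1978). Theorem 3(a) uses a comparison in the style of Lepskii (1990). The thinning in Appendix C.2 is a randomized form of inverse probability of censoring weighting.

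## C Preliminaries

### C.1 Two Inequalities

**Lemma 3.** Let $f_0,f_1$ take values in an interval of length at most $L$, on whose closure $g$ is twice continuously differentiable with $|g'|,|g''|\le L$. Put $\Delta f=f_1-f_0$ and $\Delta g=g(f_1)-g(f_0)$.

(a) If $g'\ge c$, then $\|\Delta f\|_\mu\lesssim\mathrm{sd}_\mu(\Delta g)+|\int\Delta f\,d\mu|$.

(b) If $|g''|\ge c$ and $\mathrm{sd}_\mu(f_0)\ge c$, then $\|\Delta f\|_\mu\lesssim\mathrm{sd}_\mu(\Delta f)+\mathrm{sd}_\mu(\Delta g)$.

*Proof.* (a) Write $\Delta g=b+\xi$ with $b$ constant and $\xi$ centered. By the mean value theorem, $\Delta f=w(b+\xi)$ with $1/L\le w\le1/c$. Integrating gives $|b|\lesssim|\int\Delta f\,d\mu|+\|\xi\|_\mu$. Also $\|\Delta f\|_\mu\lesssim|b|+\|\xi\|_\mu$.

(b) Extend $g$ by its second-order Taylor polynomials at the endpoints, and put $b=\int\Delta f\,d\mu$. The derivative of $z\mapsto g(z+b)-g(z)$ has constant sign and modulus at least $c|b|$. Since $2\,\mathrm{sd}_\mu(f)^2=\iint(f(x)-f(x'))^2\,d\mu\,d\mu$,

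$$c|b|\,\mathrm{sd}_\mu(f_0)\le\mathrm{sd}_\mu\bigl(g(f_0+b)-g(f_0)\bigr)\le\mathrm{sd}_\mu(\Delta g)+\|g(f_1)-g(f_0+b)\|_\mu.$$

The last term is at most $L\,\mathrm{sd}_\mu(\Delta f)$. Finally, $\|\Delta f\|_\mu\le|b|+\mathrm{sd}_\mu(\Delta f)$. ∎

### C.2 Removing Random Censoring

Compute $\hat S_c$ from the first half of the sample and clip it to $[1/K,1]$. Take $n_0=\lfloor cn\rfloor$ individuals from the second half. For those with $\bar V=1$, $T_1\le t_0$ and $\bar Y-T_1\le\tau-t_0$, set $I=1$ with probability $1/(K\hat S_c(\bar Y\mid X))$. In all other cases set $I=0$. Given the first half, for $t\le t_0$,

$$\Pr(I=1,\,T_1\in dt\mid x)=K^{-1}F_1(dt\mid x)\int_{[0,\tau-t_0]}\frac{S_c}{\hat S_c}(t+s\mid x)\,F_2(ds\mid x).$$

If $\hat S_c=S_c$, this is the reduced experiment. In general, its density relative to that experiment is within $K\sup_t|\hat S_c-S_c|(t\mid x)$ of one. Since $\pi\le1/2$, the chi-square divergence per individual is $O(1/n)$ on the event in Assumption 3. For small $c$, Pinsker's inequality bounds the total variation distance for all $n_0$ individuals by $0.01$. Hence working with $n_0$ individuals of the reduced experiment costs at most $0.02$ in probability.

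When $C$ is independent of $X$, the Kaplan–Meier estimator satisfies Assumption 3. For a lifetime distribution $F$ and a censoring distribution $G$, Bitouzé et al. (1999) prove

$$\Pr\bigl(\sqrt n\,\|(1-G)(\hat F-F)\|_\infty>z\bigr)\le2.5\,e^{-2z^2+L_0z}$$

with an absolute constant $L_0$. Apply this with $C$ as the lifetime and $T_1+T_2$ as its censoring time, noting that $\Pr(T_1+T_2>\tau)\ge1-\Psi(2K^2)$.

### C.3 Concentration

**Nearest-mean tests.** Let $y_1,\dots,y_m$ be independent vectors with $|y_i|\le b$, and write $\|y\|_m^2=m^{-1}\sum_i|y_i|^2$. Given fixed arrays $y^0,y^1$ at distance $d$, select the one nearer to $y$. If $\|\mathbb Ey-y^0\|_m\le d/4$, selecting $y^1$ requires $\langle y-\mathbb Ey,\,y^1-y^0\rangle_m\ge d^2/4$. By Hoeffding's inequality, this has probability at most

$$\exp\bigl(-md^2/(32b^2)\bigr). \tag{4}$$

**Empirical norms.** Let $\mu$ be the empirical law of i.i.d. points $X_1,\dots,X_m$ whose $\nu$-density lies in $[c,L]$. Let $|f|\le L$ and $t>0$. By the multiplicative Chernoff bounds, each of the following fails with probability at most $Le^{-cmt^2}$:

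$$\|f\|_\mu\lesssim\|f\|+t;\qquad\|f\|_\mu\gtrsim t\ \text{ if }\|f\|\ge t;\qquad\mathrm{sd}_\mu(f)\gtrsim t\ \text{ if }\mathrm{sd}(f)\ge t. \tag{5}$$

For the last one, use $\mathrm{sd}_\mu(f)^2\ge(2m)^{-1}\sum_{l\le m/2}(f(X_{2l})-f(X_{2l-1}))^2$.

## D Proofs

### D.1 Proof of Lemma 1

For $s,w\in[0,\varepsilon]$, put

$$g(x,s)=\rho(\varepsilon\phi(x))\frac{\Psi(\phi(x)s)}{\phi(x)},\qquad\bar g(s)=\int g(x,s)\,d\mu(x),\qquad M(x,w)=g\bigl(x,\bar g^{-1}(w)\bigr).$$

Then $G_\phi(x,u)=\varepsilon^{-1}g(x,\varepsilon u)$ and $Q_\phi(x,v)=\varepsilon^{-1}M(x,\varepsilon v)$.

The value $g(x,s)$ is a fixed smooth function of $(\varepsilon,\phi(x),s)\in[0,1]\times[1/K,K]\times[0,1]$, and $\partial_sg\ge\Psi'(K)$. In particular, $\sup|\Delta\bar g^{-1}|\lesssim\|\Delta\phi\|_\mu$. Each $\partial_w^jM$ is a polynomial in $1/\bar g'$ and the derivatives of $g(x,\cdot)$ and $\bar g$, evaluated at $\bar g^{-1}(w)$. Hence, for $j\le k+2$,

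$$|\partial_w^jM|\lesssim1,\qquad|\Delta\partial_w^jM(x,w)|\lesssim\xi(x):=|\Delta\phi(x)|+\|\Delta\phi\|_\mu. \tag{6}$$

Let $\Gamma_j(x)=\partial_w^jM(x,0)/j!$ and $\Gamma=(\Gamma_1,\dots,\Gamma_{k+1})$. For $1\le J\le k+1$, Taylor's theorem gives

$$\Delta Q_\phi(x,v)=\sum_{j=1}^J\varepsilon^{j-1}v^j\Delta\Gamma_j(x)+O\bigl(\varepsilon^Jv^{J+1}\xi(x)\bigr). \tag{7}$$

(a) We have $\Gamma_1=\rho(\varepsilon\phi)/\bar\rho$, where $\bar\rho=\int\rho(\varepsilon\phi)\,d\mu$. Thus $\Gamma_1\asymp1$ and

$$\mathrm{sd}_\mu(\Delta\log\rho(\varepsilon\phi))\le\|\Delta\log\Gamma_1\|_\mu\asymp\|\Delta\Gamma_1\|_\mu\lesssim\varepsilon\|\Delta\phi\|_\mu.$$

Apply (7) with $J=1$ and $v=h$.

(b) Taking $J=k+1$ in (7) gives $\Delta B_{\phi,j}=\Delta\Gamma_j+O((\varepsilon h)^{k+2-j}\xi)$. Therefore $\|\Delta B_\phi-\Delta\Gamma\|_\mu\le Lh\|\Delta\phi\|_\mu$, and (6) gives the upper bound. It remains to prove $\|\Delta\phi\|_\mu\lesssim\|\Delta\Gamma\|_\mu$, with a constant depending on $\sigma$.

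Put $\theta=\phi/\bar\rho$ and $b(w)=\bar\rho\,\bar g^{-1}(w)=w+O(w^2)$. Then $M(x,w)=\Gamma_1(x)b(w)/\rho(\theta(x)b(w))$. By (1),

$$\frac{w\,\Gamma_1(x)}{M(x,w)}=\frac w{b(w)}+a_1\theta(x)\,w+a_k\theta(x)^k\,w^k+O(w^{k+1}).$$

The first term on the right does not depend on $x$. On the left, the Taylor coefficients of $w$ and $w^k$ are fixed polynomials in $\Gamma_j/\Gamma_1$, $j\le k+1$, so they are Lipschitz in $\Gamma$. Since $a_1$ and $a_k$ are nonzero,

$$\mathrm{sd}_\mu(\Delta\theta)+\mathrm{sd}_\mu\bigl(\Delta(\theta^k)\bigr)\lesssim\|\Delta\Gamma\|_\mu.$$

We have $\theta\asymp1$, and $\mathrm{sd}_\mu(\theta)\ge\sigma/\rho(K)$ at $\phi_0$. Lemma 3(b), applied to $z\mapsto z^k$, gives $\|\Delta\theta\|_\mu\lesssim\|\Delta\Gamma\|_\mu$. Finally, $\theta/\Gamma_1=\Psi(\varepsilon\phi)/\varepsilon$, whose derivative in $\phi$ is at least $\Psi'(K)$. Hence $\|\Delta\phi\|_\mu\lesssim\|\Delta\theta\|_\mu+\|\Delta\Gamma_1\|_\mu\lesssim\|\Delta\Gamma\|_\mu$. ∎

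### D.2 Proof of Lemma 2

**Tournaments.** A tournament with threshold $t$ on a finite list tests every pair at distance at least $t$. It returns an undefeated member, or any member if there is none. Suppose that a member within $c_1t$ of $\phi$ wins all its tests. Then the output is within $t$ of that member, and so within $2t$ of $\phi$.

**One halving step.** Let $\psi\in\Phi$ and $R>0$ be given, and put $t_2=R/4$ and $t_1=c_1t_2/2$. Let $p$ be the smallest integer with $2^{-p}\le c_1^2/8$.

A maximal $\eta/2$-separated subset of an $\eta$-ball in $\Phi$ covers that ball at radius $\eta/2$. Applying this $p$ times covers the $R$-ball around $\psi$ at radius $c_1t_1$. There are at most $\exp(pD(2^{-p}R))$ centers, all within $2R$ of $\psi$.

Group the centers $\phi'$ by the value of $\lfloor\int\phi'\,d\nu/(c_1t_1)\rfloor$. There are at most $32/c_1^2+2$ groups. Within each group, run a tournament with threshold $t_1$ and the first family of tests. Every tested pair satisfies $|\int\Delta\phi\,d\nu|\le c_1\eta$. Then run a tournament among the group winners, with threshold $t_2$ and the second family. Each of the two rounds uses $n'$ fresh individuals.

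The output is always within $2R$ of $\psi$. Suppose that $\|\phi-\psi\|\le R$ and $t_1\ge\omega$. Then some group winner is within $2t_1=c_1t_2$ of $\phi$, and the output is within $R/2$ of $\phi$, except with probability at most

$$L\exp\bigl(pD(2^{-p}R)-cn'\varepsilon\kappa\gamma_1R^2\bigr)+L\exp\bigl(-cn'\varepsilon\kappa\gamma_2R^2\bigr). \tag{8}$$

**Iteration.** Put $\delta=\Lambda\{r(N\gamma_1)+(N\gamma_2)^{-1/2}\}$ for a large constant $\Lambda>2^p$. Start from any member of $\Phi$, and return it if $\delta>K$. Otherwise perform the step with $R_j=2^{-j}K$ for $j=0,1,\dots$, as long as $R_j\ge\delta$. Use $n'_j=\lfloor n_0\delta/(4R_j)\rfloor$ individuals per round, which is at most $n_0$ in total. Rounding is harmless because $n\delta/R_j\ge n\delta^2/K^2\ge\Lambda^2/K^2$.

We have $D(2^{-p}R_j)\le N\gamma_1\delta^2/\Lambda^2$ and $N\gamma_i\delta^2\ge\Lambda^2$ for $i=1,2$. For large $\Lambda$, (8) is therefore at most $L\exp(-c\Lambda^2R_j/\delta)$, and these bounds sum to at most $0.01$.

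Outside this event, all steps with $R_j\ge8\omega/c_1$ succeed. If there is no other step, the final error is less than $\delta$. Otherwise let $j$ be the first remaining index. The error before step $j$ is at most $R_j$, and the remaining steps move the center by at most $4R_j$. The final error is then at most $40\omega/c_1$. Appendix C.2 adds $0.02$ to the failure probability. ∎

### D.3 Construction of the Tests

**Lemma 4.** Under Assumptions 1–3, there is a constant $c_1\in(0,1)$ for which the following tests exist on $\mathcal M(\omega_1,\omega_2)$. None of them uses $\omega_1$ or $\omega_2$.

| Test | Condition | Factor |
|---|---|---|
| 1 | $\omega_2\le c_1\eta$ | $1$ |
| 2 | $\omega_1\le c_1\varepsilon\eta$ | $\varepsilon^2$ |
| 3 | $\lvert\int\Delta\phi\,d\nu\rvert\le c_1\eta$ | $\varepsilon^2$ |
| 4 | none | $\varepsilon^{2k}$ |
| 5 | $q$ is constant and $\lvert\int\Delta\phi\,d\nu\rvert\le c_1\eta$ | $1$ |
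| 6 | $q$ is constant | $\varepsilon^2$ |

*Proof.* The functions $\varepsilon^{-1}\log\rho(\varepsilon z)$ and $\log\Psi(\varepsilon z)$ satisfy the hypotheses of Lemma 3(a) on $[1/K,K]$, uniformly in $\varepsilon$. Hence there is $c_0>0$ such that, for all small $c_1$, the condition $|\int\Delta\phi\,d\nu|\le c_1\eta$ implies both

$$\mathrm{sd}(\Delta\log\rho(\varepsilon\phi))\ge c_0\varepsilon\eta \tag{9}$$

and

$$\mathrm{sd}(\Delta\log\Psi(\varepsilon\phi))\ge c_0\eta. \tag{10}$$

We construct Test 3 under (9) and Test 5 under (10), for any given $c_0$. We fix $c_0$ first, then a small $h$, then a small $c_1$. Only the constants in the final probability bounds depend on $c_1$. All tests are symmetric in the two profiles, so we assume $\|\phi-\phi_0\|\le c_1\eta$. Write $N'=n'\varepsilon\kappa$.

**Test 1.** Let $\pi_j(x)=K^{-1}F_2^0(\tau-t_0\mid x)\Psi(\varepsilon\phi_j(x))$ and $w=(\pi_1-\pi_0)/(\varepsilon\kappa)$. Then $|w|\lesssim1$, $\|w\|\asymp\eta$ and $\|\pi-\pi_0\|\lesssim c_1\varepsilon\kappa\eta$. Select $\phi_1$ if

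$$\sum_{i=1}^{n'}w(X_i)\Bigl(I_i-\frac{\pi_0(X_i)+\pi_1(X_i)}2\Bigr)>0.$$

The summands are bounded and have second moment $O(\varepsilon\kappa\eta^2)$. Their mean is $\mathbb E[w(\pi-\pi_0)]-\varepsilon\kappa\,\mathbb E[w^2]/2\le-c\varepsilon\kappa\eta^2$. Bernstein's inequality gives the claim.

**Conditioning for Tests 2–4.** The number $m$ of records is at least $cN'$, except with probability $e^{-cN'}$. Given $m$, their covariates are i.i.d. with $\nu$-density in $[c,L]$. Let $\mu$ be their empirical law. By (5) and $\eta\le K$, outside an event of probability $Le^{-cN'\eta^2}$,

$$\|\Delta\phi\|_\mu\asymp\eta,\qquad\|\phi-\phi_0\|_\mu\lesssim c_1\eta,\qquad\mathrm{sd}_\mu(\phi_0)\gtrsim1.$$

Under (9) we may also require $\mathrm{sd}_\mu(\Delta\log\rho(\varepsilon\phi))\gtrsim c_0\varepsilon\eta$. We condition on covariates with these properties, and index the records by $i\le m$.

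**Test 2.** Use the nearest-mean test with $y_i=\mathbb I(H^0(T_{1i})\le h)$ and $y_i^j=G_{\phi_j}(X_i,h)$. Since $G_\phi(x,\cdot)$ is Lipschitz, $|\mathbb Ey_i-G_\phi(X_i,h)|\lesssim\omega_1$. Also $G_\phi(x,h)=h\rho(\lambda)/\rho(h\lambda)$ at $\lambda=\varepsilon\phi(x)$. For small $h$, the derivative of this expression in $\lambda\in[0,K]$ is positive and of order $h$. Thus $d\asymp h\varepsilon\eta$ and $\|\mathbb Ey-y^0\|_m\lesssim c_1\varepsilon\eta$. Apply (4).

**Tests 3 and 4.** Let $\hat U_i$ be the rank of $T_{1i}$ among the records, divided by $m$. Both tests use the nearest-mean rule.

In Test 3, take $y_i=\mathbb I(\hat U_i\le h)$ and $y^j_i=Q_{\phi_j}(X_i,h)$. Put $b=1$ and $\zeta=c_1\varepsilon\eta$.

In Test 4, obtain $y_i$ from (2) by replacing $Q_\phi(x,lh)$ with $\mathbb I(\hat U_i\le lh)$, and take $y^j_i=B_{\phi_j}(X_i)$. Put $b=Lh^{-k-1}\varepsilon^{-k}$ and $\zeta=c_1\varepsilon^k\eta$.

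Let $y^\phi$ be the array defined like $y^j$, with the true profile. For small $h$, Lemma 1 gives

$$\text{Test 3:}\quad d\gtrsim c_0h\varepsilon\eta,\quad\|y^\phi-y^0\|_m\lesssim c_1\varepsilon\eta;\qquad\quad\text{Test 4:}\quad d\gtrsim\eta,\quad\|y^\phi-y^0\|_m\lesssim c_1\eta.$$

The ranks are dependent, so we compare them with $U_i=\bar G_\phi(H(T_{1i}))$. These variables are independent and almost surely have the same ranks as the $T_{1i}$. Their distribution functions $Q_\phi(X_i,\cdot)$ are Lipschitz and average to the identity. By Hoeffding's inequality, except with probability $2(k+1)e^{-2m\zeta^2}$,

$$\#\{i:U_i\le v-\zeta\}\le mv\le\#\{i:U_i\le v+\zeta\}\qquad\text{for }v=h,\dots,(k+1)h.$$

On this event, $\mathbb I(U_i\le v-\zeta)\le\mathbb I(\hat U_i\le v)\le\mathbb I(U_i\le v+\zeta)$ for every $i$.

The test selects $\phi_1$ only if a sum $\sum_{i,l}w_{il}\mathbb I(\hat U_i\le lh)$ reaches a threshold, where the weights and the threshold depend only on the covariates. Replace each indicator by $\mathbb I(U_i\le lh+\zeta\,\mathrm{sign}\,w_{il})$, and call the resulting responses $\tilde y_i$. On the event above, this can only increase the sum.

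The $\tilde y_i$ are independent, are bounded by $b$, and satisfy $|\mathbb E\tilde y_i-y_i^\phi|\lesssim b\zeta$. For small $c_1$, it follows that $\|\mathbb E\tilde y-y^0\|_m\le d/4$. Now (4) gives the factors $\varepsilon^2$ and $\varepsilon^{2k}$.

**Test 5.** Take the records from half of the individuals. Pair the covariates of each record with those of a separate individual from the other half, and order each pair at random. Let $y_i=1$ if the record comes first.

The ordered pairs are i.i.d., with a density in $[c,L]$ with respect to $\nu\otimes\nu$. Since $q$ is constant, the mean of $y_i$ given the pair $(x,x')$ is

$$\frac{\pi(x)}{\pi(x)+\pi(x')}=\frac1{1+e^{f(x')-f(x)}},\qquad f=\log\Psi(\varepsilon\phi).$$

Let $y^j$ be this array at $\phi_j$. The exponent is bounded, so the $L^2(\nu\otimes\nu)$ distance between two such mean functions is of order $\mathrm{sd}(\Delta f)$. Apply (5) on the product space and use (10). Outside an event of probability $Le^{-cN'\eta^2}$, we obtain $d\gtrsim c_0\eta$ and $\|\mathbb Ey-y^0\|_m\lesssim c_1\eta$. Apply (4).

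**Test 6.** We have $\log\Psi(\varepsilon z)=\log\varepsilon+\log z-\log\rho(\varepsilon z)$. Both $\log\rho(\varepsilon z)$ and $\varepsilon^{-1}\log\rho(\varepsilon z)-a_1z$ are $O(\varepsilon)$-Lipschitz on $[1/K,K]$. Lemma 3(b) with $g=\log$ therefore gives

$$\eta\lesssim\mathrm{sd}(\Delta\phi)+\mathrm{sd}(\Delta\log\phi)\lesssim\varepsilon^{-1}\mathrm{sd}(\Delta\log\rho(\varepsilon\phi))+\mathrm{sd}(\Delta\log\Psi(\varepsilon\phi))+\varepsilon\eta.$$

If $\varepsilon$ is below a constant $\varepsilon_0$, the last term can be absorbed. Then (9) or (10) holds for small $c_0$, and we use Test 3 or Test 5 accordingly. If $\varepsilon\ge\varepsilon_0$, we use Test 4. ∎

### D.4 Construction of the Alternatives

Fix $P_X=\nu$ and an admissible $S_c$, and identify a model with $(\phi,H,F_2)$. A multiple of $F_2^0$ refers to its restriction to $[0,\tau]$, with the remaining mass placed after $\tau$. For $\psi\in\Phi$ and $0\le s\le c$, put

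$$\psi_s=(1+a_1\varepsilon s)\psi+s,\qquad H_s=\frac{H^0}{1+a_1\varepsilon s(1-H^0)}.$$

Then $H_s$ is a valid baseline, and $\sup|H_s-H^0|\lesssim\varepsilon s$.

**Lemma 5.** Whenever a model below belongs to $\mathcal M(\infty,\infty)$, the Kullback–Leibler divergence of its sample law from that of $(\psi,H^0,F_2^0)$ is at most a constant times the stated quantity.

| | Model | Divergence |
|---|---|---|
| (i) | $(\phi,\ H^0,\ F_2^0)$ | $N\lVert\phi-\psi\rVert^2$ |
| (ii) | $(\phi,\ H^0,\ F_2^0\,\Psi(\varepsilon\psi)/\Psi(\varepsilon\phi))$ | $N\varepsilon^2\lVert\phi-\psi\rVert^2$ |
| (iii) | $((1+s)\psi,\ H^0,\ F_2^0/(1+s))$ | $N\varepsilon^2s^2$ |
| (iv) | $(\psi_s,\ H_s,\ F_2^0\,\Psi(\varepsilon\psi)/\Psi(\varepsilon\psi_s))$ | $N\varepsilon^{2k}s^2$ |

*Proof.* Let $Z=(T_1,T_2)$ if both times are at most $\tau$, and let $Z=\emptyset$ otherwise. An observation is a function of $(X,C,Z)$. Under any model in $\mathcal M(\infty,\infty)$,

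$$p(x):=\Pr(Z\ne\emptyset\mid x)\le\min\{L\varepsilon\kappa,\ \Psi(2K^2)\}.$$

Suppose that, on $[0,\tau]^2$, the measure $F_1\otimes F_2$ of a second model has a density within $\xi(x)$ of one relative to the first. The conditional chi-square divergence for $Z$ is then at most $\xi^2p+\xi^2p^2/(1-p)$. By data processing and additivity, the divergence of the sample laws satisfies

$$\mathrm{KL}\lesssim N\|\xi\|^2. \tag{11}$$

Put $u=H^0(t)\in[0,K]$. In cases (i)–(iii), the densities are

$$\frac{\phi\,\Psi'(\varepsilon\phi u)}{\psi\,\Psi'(\varepsilon\psi u)},\qquad\frac{\rho(\varepsilon\phi)\Psi'(\varepsilon\phi u)}{\rho(\varepsilon\psi)\Psi'(\varepsilon\psi u)},\qquad\frac{\Psi'(\varepsilon(1+s)\psi u)}{\Psi'(\varepsilon\psi u)}.$$

They differ from one by $O(|\phi-\psi|)$, $O(\varepsilon|\phi-\psi|)$ and $O(\varepsilon s)$, respectively.

In case (iv), put $\lambda_s=\varepsilon\psi_s(x)$ and $u_s=u/(1+a_1\varepsilon s(1-u))$. The density is $J_s'(u)/J_0'(u)$, where $J_s(u)=\Psi(\lambda_su_s)/\Psi(\lambda_s)$. By (1), there is a smooth function $W$ such that

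$$\frac{\Psi(\lambda u)}{\Psi(\lambda)}=\frac{u\rho(\lambda)}{\rho(\lambda u)}=\frac{u(1+a_1\lambda)}{1-u+u(1+a_1\lambda)}+\lambda^kW(\lambda,u).$$

Passing from $(\lambda_0,u)$ to $(\lambda_s,u_s)$ multiplies both $1+a_1\lambda$ and $(1-u)/u$ by $1+a_1\varepsilon s$. The first term is therefore unchanged. The second term becomes $\varepsilon^k\psi_s^kW(\varepsilon\psi_s,u_s)$, whose mixed derivative in $s$ and $u$ is $O(\varepsilon^k)$. Since $J_0'\ge\Psi'(K^2)$, the density is $1+O(\varepsilon^ks)$. ∎

### D.5 Proof of Theorem 1

**Upper bound.** Any fixed member of $\Phi$ has error at most $K$. Apply Lemma 2 three times:

- with Test 1 in both roles and $\omega=\omega_2/c_1$;
- with Test 2 in both roles and $\omega=\omega_1/(c_1\varepsilon)$;
- with Tests 3 and 4 and $\omega=0$.

Since $r(m)\ge m^{-1/2}$, these estimators attain the other three terms of (3).

**Lower bound.** The right side of (3) is at most the sum of

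$$\min\{1,r(N)\},\qquad\min\{1,\omega_2,r(N\varepsilon^2)\},\qquad\min\{1,\omega_2,\omega_1/\varepsilon,(N\varepsilon^{2k})^{-1/2}\}. \tag{12}$$

It suffices to bound $\mathfrak R$ below by a constant multiple of each. Let $\vartheta>0$ be a small constant.

For the first quantity, use alternatives (i) and $m=N$. For the second, use alternatives (ii) and $m=N\varepsilon^2$. Take $0<\delta<\min\{1/K,r(m)\}$, with $\delta\le\omega_2$ in the second case. Then $1+D(\delta)>m\delta^2$. The pair $\{\phi_*,\phi_*+1/K\}$ shows that $D(\delta)\ge\log2$. Hence there are $\eta\ge\delta$, $\psi$ and $S$ as in the definition of $D$, with $|S|\ge2$ and $m\delta^2\le3\log|S|$.

Contract $S$ toward $\psi$ by the factor $\vartheta\delta/\eta$. The new points lie in $\Phi$ by convexity. They are within $\vartheta\delta$ of $\psi$ in norm, within $\vartheta K$ of $\psi$ pointwise, and more than $\vartheta\delta/2$ apart.

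In case (ii), the multiplier of $F_2^0$ differs from one by $O(\vartheta)$ pointwise and by $O(\vartheta\delta)$ in norm. For small $\vartheta$, Assumption 4 ensures that all alternatives are valid models in $\mathcal M(\omega_1,\omega_2)$.

By Lemma 5, the mutual information between the data and a uniformly chosen alternative is at most $L\vartheta^2\log|S|$. An estimator with error at most $\vartheta\delta/4$ with probability $0.9$ would identify the alternative with that probability. By Fano's inequality, the mutual information would then be at least $0.9\log|S|-0.33\ge0.4\log|S|$. This is impossible for small $\vartheta$.

For the third quantity, take $\psi=\phi_*$ and let $s$ be $\vartheta$ times that quantity. For small $\vartheta$, alternative (iv) belongs to $\mathcal M(\omega_1,\omega_2)$. By Lemma 5 and Pinsker's inequality, its sample law is within total variation distance $0.1$ of that of $(\phi_*,H^0,F_2^0)$. The two profiles differ by at least $s$ everywhere. No estimator can have error below $s/2$ with probability $0.9$ under both. ∎

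For the proportional odds link, Tests 1 and 2 are unchanged and $W=0$ in Lemma 5. This proves the remark after Theorem 1.

### D.6 Proof of Theorem 2

For the upper bound, apply Lemma 2 once with Test 1 in both roles, and once with Tests 5 and 6.

Alternatives (i) and (iii) keep the delay free of the covariates and leave the baseline unchanged. Alternatives (i) give the lower bound $\min\{1,r(N)\}$ as before. The two-point argument with alternative (iii), $\psi=\phi_*$ and $s=\vartheta\min\{1,\omega_2,(N\varepsilon^2)^{-1/2}\}$ gives the remaining term. ∎

### D.7 Proof of Proposition 1

Map $(\beta_0,\beta)\in\Theta$ to $e^{\beta_0+\beta^\top x}$, viewed in $L^2(\nu)$ modulo constants. On an open set, exponentials with distinct exponents are linearly independent over the polynomials. Since $\beta\ne0$, the map is injective and has an injective derivative. By compactness it is bi-Lipschitz. Therefore $\mathrm{sd}(\Delta\phi)\asymp\|\Delta\phi\|\asymp|\Delta(\beta_0,\beta)|$, and $r(m)\asymp m^{-1/2}$.

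As in the construction of Test 6, $\varepsilon^{-1}\mathrm{sd}(\Delta\log\rho(\varepsilon\phi))\ge a_1\mathrm{sd}(\Delta\phi)-L\varepsilon\eta$. For $\varepsilon$ below a constant, (9) thus holds for every pair with a suitable $c_0$, and Test 3 applies. For larger $\varepsilon$, use Test 4. Lemma 2 with $\gamma_1=\gamma_2=\varepsilon^2$ gives the upper bound.

For the lower bound, use alternative (iii) at the center of $\Theta$, with $s=\vartheta\min\{1,(N\varepsilon^2)^{-1/2}\}$. This alternative only decreases $F_2^0$, so Assumption 4 is not needed. ∎

### D.8 Proof of Theorem 3

(a) Fix $\omega_1$. Let $\tilde\phi$ be the estimator of Appendix D.5 for $\mathcal M(\omega_1,\infty)$, with its known error bound $R$. Let $\check\phi$ be the estimator built from Test 1. It does not use $\omega_2$, and its error bound is $R'=L(r(N)+\omega_2)$. Both bounds hold together with probability at least $0.94$.

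Return $\check\phi$ if $\|\check\phi-\tilde\phi\|\le2R$, and $\tilde\phi$ otherwise. When both bounds hold, the error is at most $3R$. If moreover $R'\le R$, the output is $\check\phi$. Hence the error is at most $3\min\{R,R'\}$, which is of the order in (3). For the other assertion, use $\mathcal M(\infty,\omega_2)$ and Test 2.

(b) The upper bound follows from inclusion. Theorem 1 for $\mathcal M(0,\infty)$ gives the lower bound $\min\{1,r(N\varepsilon^2)\}$.

Now take $\psi=\phi_*$ and $s=\vartheta\min\{1,(N\varepsilon^{2k})^{-1/2}\}$, and consider

$$\Bigl(\psi,\ H^0,\ F_2^0\,\frac{\Psi(\varepsilon\psi_s)}{\Psi(\varepsilon\psi)}\Bigr)\in\mathcal M(0,\infty),\qquad(\psi_s,\ H_s,\ F_2^0)\in\mathcal M(\infty,0).$$

Their density ratio on $[0,\tau]^2$ is the one computed in Lemma 5(iv). By (11), their divergence is $O(\vartheta^2)$. The two-point argument gives the lower bound $s/2$. The two lower bounds together match (3) at $\omega_1=\omega_2=\infty$.

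(c) Take the pair used for the third quantity in (12), with $\omega_1=\omega_2=\infty$. ∎
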